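\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Qo}{Q_N^{\circ}}
\newcommand{\gc}{\mathring{g}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mN}{\mathcal{N}}

\begin{document}

\begin{center}
{\large\bf Estimation and Testing via Leave-Two-Out Quadratic Inference Functions with Proportionally Many Scores}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}

Qu, Lindsay and Li (2000) estimate a regression parameter from correlated data by minimizing a \emph{quadratic inference function} (QIF), which weights $r$ score functions by the inverse of their sample second moment matrix. When $r$ is proportional to the number $N$ of subjects, this matrix is inconsistent. We study the criterion in which each pair of subjects is weighted using only the other $N-2$. The subjects are independent and identically distributed, the parameter ranges over a fixed compact convex set, $r\to\infty$, and $r\le\gamma N$ with $\gamma<1$. The scores may be nonlinear and skewed. We assume bounded moments of all orders for one-dimensional projections of the scores and of three derivatives, and a small-ball bound. We prove that (1) the studentized criterion is asymptotically standard normal at the true parameter, with no identification condition; (2) its minimizer is consistent and asymptotically normal if all directions are identified with a common strength $\mu^2$, $\mu^2/\sqrt r\to\infty$, and a variance nondegeneracy condition holds; (3) under the same conditions an explicit covariance estimator gives chi-squared tests of linear hypotheses; and (4) if in addition $r=o(\mu^2)$, which under strong identification means $r=o(N)$, the estimator is efficient and the difference of minima is asymptotically chi-squared. In the setting of (1), the ordinary QIF can reject the true parameter with probability tending to one.

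\vspace{0.1in}
\noindent{\em Key Words:} Basis matrices; Continuous updating; Generalized method of moments; Jackknife; Longitudinal data; Many weak moments; Random matrices.

\section{Introduction}

A marginal model for correlated data supplies more unbiased estimating equations than it has parameters. Let $Y_i$ hold the $n$ responses of subject $i$ ($i=1,\dots,N$). Let $h_i(\beta)$ be its mean under the parameter $\beta\in\mB\subset\mathbb R^q$, and let $A_i$ be the diagonal matrix of marginal variances. Given basis matrices $M_1,\dots,M_s$, the vectors
\[
\nabla h_i^TA_i^{-1/2}M_jA_i^{-1/2}(Y_i-h_i),\qquad j=1,\dots,s,
\]
are stacked into a score $g_i(\beta)$ of dimension $r=qs$. The QIF is
\[
Q_N(\beta)=\Big(\sum_i g_i\Big)^TS^{-1}\Big(\sum_i g_i\Big),\qquad S=\sum_i g_ig_i^T .
\]
A rich basis protects against a wrong correlation model, but it makes $S$ hard to estimate. Our objective is an inferential theory in which $r$ may be a fixed fraction of $N$. The arguments do not use the special form of $g_i$, so they apply to general moment condition models.

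\subsection{Background}

The QIF of Qu, Lindsay and Li (2000) is a case of the continuously updated criterion of Hansen, Heaton and Yaron (1996). For fixed $r$, Pilla and Loader (2005) built its theory on a local quadratic approximation and obtained tests of general linear hypotheses. They also raised the problem of using too many basis matrices. In their Gaussian experiment, enlarging the basis increased the estimated non-centrality parameter and yet lowered the actual power. Cho and Qu (2015) address large bases by reducing the dimension of the score.

For growing $r$, the theory in nonlinear models is due to Donald, Imbens and Newey (2003), Han and Phillips (2006), Newey and Windmeijer (2009), Chang, Chen and Chen (2015) and Wang, Chan and Ye (2025). Where these articles estimate the optimal weight matrix, they estimate it consistently, and asymptotic normality requires conditions such as $r^2/N\to0$ or $r^3/N\to0$. Newey and Windmeijer (2009, p.~689) single out the weight matrix as the obstacle to taking $r$ proportional to $N$. The difficulty is not only technical: Newey and Smith (2004) found a bias term, due to third moments of the scores, that can grow with $r$.

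The proportional regime is well understood for linear instrumental variables, where the weight can be built from the instruments alone (Bekker, 1994; Chao and Swanson, 2005; Hausman et al., 2012). In that model Mikusheva and Sun (2022) showed that no consistent test exists if the concentration parameter $\mu^2$ is $O(\sqrt r)$. The closest work for nonlinear models is Boot and Ligtenberg (2023). They prove a central limit theorem for $Q_N$ at the true parameter, with $r$ proportional to $N$, when $g_i$ and $-g_i$ have the same law. To our knowledge, no published result in this regime covers estimation, or testing without symmetry, for general nonlinear scores weighted by their own second moments.

\subsection{Main Results}

We obtain such results for a modified criterion $\Qo$, defined in Section~\ref{sec:def}. All of them assume independent and identically distributed subjects, $r\to\infty$, $r\le\gamma N$ with $\gamma<1$, and the moment and small-ball conditions in Assumptions~\ref{a1} and~\ref{a2}.
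\begin{enumerate}
\item In Sections~\ref{sec:mat} and~\ref{sec:fund} we prove a central limit theorem for sums whose weights depend on all the other subjects (Theorem~\ref{t:clt}). The weight matrix is never replaced by a limit. Instead, moments are expanded in graphs, and only graphs made of isolated vertices and pairs survive.
\item Section~\ref{sec:ar} gives a test of a parameter value that needs neither symmetry nor identification, together with its local power (Theorem~\ref{t:ar}).
\item Section~\ref{sec:est} contains the principal result, Theorem~\ref{t:main}. Under the identification and nondegeneracy conditions in Assumptions~\ref{a3} and~\ref{a4}, the minimizer of $\Qo$ is asymptotically normal about the true parameter, and its covariance is estimated consistently. The required strength is $\mu^2/\sqrt r\to\infty$, which is already necessary in the linear model.
\item Section~\ref{sec:test} treats general linear hypotheses under the same conditions. If $r=o(\mu^2)$, the classical efficiency and chi-squared statements hold without correction.
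\item Section~\ref{sec:ex} verifies the assumptions in examples and shows that the ordinary QIF can fail.
\end{enumerate}

\subsection{The Leave-Two-Out Quadratic Inference Function}\label{sec:def}

A superscript $(I)$ means that the subjects in $I$ are removed from $S$. For $i\ne j$ define
\[
\xi_{ij}(\beta)=g_i^T\{S^{(ij)}\}^{-1}g_j,\qquad \Qo(\beta)=\sum_{i\ne j}\xi_{ij}(\beta),
\]
and let $\hb$ minimize $\Qo$ over $\mB$. Only one matrix has to be inverted. Put $P_{ij}=g_i^TS^{-1}g_j$ and $b_i=1-P_{ii}$. The Woodbury identity gives
\[
Q_N=r+\sum_{i\ne j}P_{ij},\qquad \Qo=\sum_{i\ne j}\frac{P_{ij}}{b_ib_j-P_{ij}^2}.
\]
Like $Q_N$, the new criterion is unchanged by nonsingular linear transformations of the scores, and it has no tuning constant. Its advantage is that $g_i$, $g_j$ and $S^{(ij)}$ are independent. Given the other subjects, $\xi_{ij}$ therefore has mean $m^T\{S^{(ij)}\}^{-1}m$, where $m(\beta)=Eg_1(\beta)$. This is nonnegative, and it vanishes exactly when $m=0$.

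With $\xi_{i\cdot}=\sum_{j\ne i}\xi_{ij}$, define
\begin{equation}\label{vhat}
\widehat V(\beta)=\sum_i\nabla\xi_{i\cdot}\nabla\xi_{i\cdot}^T-\frac12\sum_{i\ne j}\nabla\xi_{ij}\nabla\xi_{ij}^T+\sum_{i\ne j}b_ib_j\,\xi_{ij}^2\,\nabla\xi_{i\cdot}\nabla\xi_{j\cdot}^T .
\end{equation}
The covariance of $\hb$ will be estimated by
\[
\widehat\Gamma=\widehat H^{-1}\widehat V(\hb)\widehat H^{-1},\qquad \widehat H=\tfrac12\nabla^2\Qo(\hb).
\]
The first two sums in (\ref{vhat}) form the usual variance estimator for a $U$-statistic. The third accounts for the fact that each subject enters the weights of all the others.

Leaving out observations is an old device. Diagonal terms are removed by Chen and Qin (2010) and in the jackknife estimator of Newey and Windmeijer (2009). Park and Ayyala (2013) use leave-two-out diagonal weights to test a mean, and Kline, Saggio and S{\o}lvsten (2020) use leave-out estimates for variance components. Here the left-out weight is a full matrix whose estimation error does not vanish.

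\section{Large-Sample Properties of the Second Moment Matrix}\label{sec:mat}

Throughout, the subjects are independent and identically distributed. Their law, the score function and $r$ may depend on $N$, with $r\to\infty$ and $r\le\gamma N$ for a fixed $\gamma\in(0,1)$. The set $\mB$ is fixed, compact and convex, with nonempty interior. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm. The positive constants $c$ and $C$ do not depend on $N$.

\begin{assumption}\label{a1}
The score $g_1$ is three times continuously differentiable in $\beta$. For each $p<\infty$, $\|u^T\partial^\alpha g_1(\beta)\|_p\le C_p$ for all $N$, all $\beta$, all unit vectors $u$ and all $0\le|\alpha|\le3$.
\end{assumption}

\begin{assumption}\label{a2}
There are $t>0$ and $\psi>0$, with $\psi^{1-\gamma}(2e/\gamma)^\gamma<1$, such that $\Pr\{|u^Tg_1(\beta)|\le t\}\le\psi$ for all $N$, all $\beta$ and all unit vectors $u$.
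\end{assumption}

Both assumptions are in force from now on. They imply $cI\le\Sigma(\beta)\le CI$, where $\Sigma=Eg_1g_1^T$.

\begin{remark}
By invariance, the assumptions may be checked after any nonsingular linear transformation of the scores. If the small-ball probability tends to zero with $t$, uniformly, then every $\gamma<1$ is allowed. If only Assumption~\ref{a1} and $\Sigma\ge cI$ are known, the Paley--Zygmund inequality gives some $\psi<1$. Assumption~\ref{a2} then holds for small $\gamma$, which covers $r=o(N)$.
\end{remark}

Bounds of the following kind are due to Koltchinskii and Mendelson (2015) and Yaskov (2016). We include a proof by the sample compression argument of learning theory.

\begin{lemma}[Smallest eigenvalue]\label{l:min}
For each fixed $d$ there is $\kappa>0$ such that $\Pr\{\lambda_{\min}(S^{(I)})\le\kappa N\}\le e^{-\kappa N}$ for all large $N$, all $\beta$ and all $|I|\le d$.
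\end{lemma}

\begin{proof}
Suppose $u^TS^{(I)}u\le\kappa N$ for a unit vector $u$. Then $L=\{k\notin I:|u^Tg_k|\le t\}$ omits at most $d+\kappa N/t^2$ subjects. The polyhedron $\{x:|x^Tg_k|\le t,\ k\in L\}$ contains $u$. If the $g_k$, $k\in L$, span $\mathbb R^r$, the polyhedron is bounded and has a vertex of norm at least one. Otherwise it contains every vector orthogonal to a basis of their span.

In both cases it contains a point $x$, with $|x|\ge1$, that is a fixed measurable function of at most $r$ of the scores and as many signs. There are at most $(2eN/r)^r\le(2e/\gamma)^{\gamma N}$ choices of these indices and signs. For each choice and each $L$, the point $x$ is independent of the remaining scores. It therefore lies in the polyhedron with probability at most $\psi^{|L|-r}$. The number of possible sets $L$ is at most $e^{\epsilon N}$ for large $N$, where $\epsilon\to0$ as $\kappa\to0$. A union bound and Assumption~\ref{a2} give the result for small $\kappa$.
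\end{proof}

We shall use Sobolev's inequality: for $p>q$,
\begin{equation}\label{sob}
\sup_{\mB}|f|^p\le C\int_{\mB}(|f|^p+|\nabla f|^p).
\end{equation}
It shows that, with probability tending to one, all scores and their first two derivatives have norm at most $N$ throughout $\mB$. Apply Lemma~\ref{l:min} on a net of mesh $N^{-3}$. With probability tending to one, $\lambda_{\min}\{S^{(ij)}(\beta)\}\ge\kappa N/2$ for all $i,j$ and $\beta$. On these events, adding $N^{-100}I$ to $S$ changes $Q_N$, $\widehat V$, $\sum\xi_{ij}^2$, $\Qo$ and the first two derivatives of $\Qo$ by $O(N^{-50})$, uniformly in $\beta$. Hence in all moment calculations we may, and do, replace $\{S^{(I)}\}^{-1}$ by
\[
R^{(I)}=\{S^{(I)}+N^{-100}I\}^{-1}.
\]

Write $X\lesssim\rho$, or $X=O_*(\rho)$, if $\|X\|_p\le C_p\rho$ for every $p$, uniformly in $N$, $\beta$ and the subject indices. Such bounds multiply, by H\"older's inequality. Sets of removed subjects always have bounded size. Put
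\[
\eta=\sqrt r/N\le N^{-1/2},\qquad \theta=r^{1/10},\qquad \gc_i=g_i-m .
\]
A \emph{subject vector} $x_i$ or $y_i$ is $g_i$, $\gc_i$ or one of their derivatives. The operator $E_i$ integrates over subject $i$ only, and $E_U$ over the subjects in $U$.

\begin{lemma}[Bilinear forms]\label{l:bil}
Let $B=\partial^\alpha R^{(I)}$ with $|\alpha|\le3$, let $i\ne j$ belong to $I$, and let $v$ be nonrandom.
\begin{enumerate}
\item[(a)] We have $x_i^TBy_j\lesssim\eta$, $x_i^TBy_i\lesssim1$, $\|B\|\lesssim\theta/N$ and $v^TBx_i\lesssim\theta|v|/N$. The factor $\theta$ may be omitted when $\alpha=0$.
\item[(b)] If $h\lesssim\rho$ does not depend on subject $j$, then $E_i(h\,x_i^TBy_j)\lesssim\rho\,\eta\,r^{-2/5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{l:min} and the bound $\|R^{(I)}\|\le N^{100}$ give $\|R^{(I)}\|\lesssim1/N$.

Let $Z=\sum_kx_kx_k^T$ and $Z'=Z-x_kx_k^T$. For an integer $\nu\ge1$, expand $\tr Z^\nu=\sum_kx_k^T(Z'+x_kx_k^T)^{\nu-1}x_k$. Each term is a product of $l\ge1$ forms $x_k^T(Z')^{a}x_k$ whose exponents add up to $\nu-l$. By diagonalization and Assumption~\ref{a1}, each form has conditional $L^l$ norm at most $C\tr(Z')^a$. By the inequalities of H\"older and Jensen, the product has conditional mean at most $Cr^{l-1}\tr(Z')^{\nu-l}$. Therefore
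\[
E\tr Z^\nu\le C_\nu N\sum_{l=1}^\nu r^{l-1}E\tr Z^{\nu-l},
\]
and induction gives $E\tr Z^\nu\le C_\nu rN^\nu$.

The normalized Schatten norms $r^{-1/\nu}\|\cdot\|_{(\nu)}$ increase with $\nu$, so each such norm of $Z$ is $\lesssim N$. By the Cauchy--Schwarz inequality the same is true for the derivatives of $S^{(I)}$. Now $B$ is a sum of products in which $R^{(I)}$ alternates with these derivatives. H\"older's inequality for Schatten norms gives
\[
\|B\|_{(\nu)}\lesssim r^{1/\nu}/N\qquad(1\le\nu<\infty).
\]
Condition on $B$ and use its singular value decomposition with Minkowski's inequality. The three forms in (a) have conditional $L^p$ norms at most $C\|B\|_{(2)}$, $C\|B\|_{(1)}$ and $C\|B\||v|$. Also $\|B\|\le\|B\|_{(10)}$. This proves (a).

For (b), Assumption~\ref{a1} gives
\begin{equation}\label{proj}
|E_i(hx_i)|=\sup_{|u|=1}E_i(h\,u^Tx_i)\le C(E_ih^2)^{1/2}.
\end{equation}
The vector $B^TE_i(hx_i)$ is independent of subject $j$, and its norm is $\lesssim\rho\theta/N=\rho\eta r^{-2/5}$.
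\end{proof}

Next we describe the effect of removing subjects. Let $\Delta_kX=X-X^{(k)}$ and $\Delta_K=\prod_{k\in K}\Delta_k$. The product rule is
\begin{equation}\label{prod}
\Delta_K(XY)=\sum_{K'\subset K}(\Delta_{K'}X)\,(\Delta_{K\setminus K'}Y^{(K')}).
\end{equation}

\begin{lemma}[Path expansion]\label{l:path}
Let $I$ and $K$ be disjoint, with $|K|=l\ge1$. Let each of $x,y$ be either a subject vector with index in $I$ or a nonrandom vector. Put $\epsilon_x=\eta$ in the first case and $\epsilon_x=|x|/N$ in the second. Write $\ip xy=x^TR^{(I\cup K)}y$ and $w_k=(1+\ip{g_k}{g_k})^{-1}$. Then
\begin{equation}\label{path}
\Delta_K(x^TR^{(I)}y)=(-1)^l\sum\ip{x}{g_{k_1}}w_{k_1}\ip{g_{k_1}}{g_{k_2}}\cdots w_{k_l}\ip{g_{k_l}}{y}+O_*(\epsilon_x\epsilon_y\eta^l),
\end{equation}
where the sum is over the orderings of $K$ and is $\lesssim\epsilon_x\epsilon_y\eta^{l-1}$. The expansion may be differentiated, up to total order three, with the same bounds, except that each nonrandom vector may then cost a factor $\theta$. Moreover, $\Delta_Kb_i\lesssim\eta^{l+1}$ for $i\notin K$, also after differentiation or the removal of further subjects.
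\end{lemma}

\begin{proof}
If only the subjects in $K'\subset K$ are retained from $K$, the Woodbury identity expresses the form as
\[
\ip xy-\sum_{k,k'\in K'}\ip x{g_k}\,\{(\mathsf w^{-1}+\mathsf O)^{-1}\}_{kk'}\,\ip{g_{k'}}y .
\]
Here $\mathsf w=\mathrm{diag}(w_k)$, and $\mathsf O$ is the off-diagonal part of the Gram matrix $(\ip{g_k}{g_{k'}})$ on $K'$. Substitute
\[
(\mathsf w^{-1}+\mathsf O)^{-1}=\sum_{j<l}(-\mathsf w\mathsf O)^j\mathsf w+(-\mathsf w\mathsf O)^l(\mathsf w^{-1}+\mathsf O)^{-1}.
\]
The finite sum produces walks that make at most $l$ visits to $K'$. The operator $\Delta_K$ is an alternating sum over $K'$, and it cancels every walk that misses an element of $K$. The paths in (\ref{path}) remain.

By Lemma~\ref{l:bil}, $\mathsf O$ and its derivatives are $\lesssim\eta$. The matrices $\mathsf w$ and $(\mathsf w^{-1}+\mathsf O)^{-1}$ have norm at most one, and their derivatives are $\lesssim1$. This gives the bounds.

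Finally, $b_i(1+g_i^TR^{(i)}g_i)=1$, and $\Delta_K(g_i^TR^{(i)}g_i)\lesssim\eta^{l+1}$ by the first part. Apply (\ref{prod}) to this identity and use induction on $l$.
\end{proof}

\noindent{\em Definition:} A \emph{monomial} on a set $U$ of subjects is a product of a fixed number of terms of the following kinds, with indices in $U$ and all brackets computed from $R^{(U)}$:
\begin{itemize}
\item a bracket $\ip{x_i}{y_j}$, with $i\ne j$ and $x,y\in\{g,\gc\}$, or a first derivative of it, of size $\eta$;
\item a weight $w_i$, or a first derivative of it, of size $1$;
\item an undifferentiated bracket $\ip v{g_i}$ with $v$ nonrandom, of size $|v|/N$.
\end{itemize}
The \emph{size} of the monomial is the product of these sizes. Its graph has vertex set $U$ and one edge $ij$ for each term of the first kind. An edge is \emph{simple} if no other edge joins the same two vertices.

\begin{lemma}[Monomials]\label{l:mon}
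Let $X$ be a monomial on $U$ of size $\rho$. (a) If $ij$ is a simple edge, then $E_iX\lesssim\rho r^{-2/5}$. (b) In every case, $E_UX-EX\lesssim\rho\theta N^{-1/2}$.
\end{lemma}

\begin{proof}
(a) Let $h$ be the product of the other terms that involve $i$. None of them depends on subject $j$, so Lemma~\ref{l:bil}(b) applies.

(b) Let $k\notin U$. By Lemma~\ref{l:path}, $\Delta_kX$ is $O_*(\rho\eta^2)$ plus a signed sum of monomials on $U\cup\{k\}$ of size $\rho\eta$. In each of them exactly one bracket has been replaced by a path through $k$. Thus each has a simple edge $ik$ with $i\in U$. By (a),
\[
\Delta_kE_UX\lesssim\rho\eta r^{-2/5}+\rho\eta^2\le2\rho\theta/N .
\]
The $k$th martingale difference of $E_UX$ has $L^p$ norm at most $2\|\Delta_kE_UX\|_p$. Burkholder's inequality completes the proof.
\end{proof}

\section{Fundamental Results for Leave-Out Sums}\label{sec:fund}

The first lemma is a form of the fluctuation averaging argument of random matrix theory; see Erd\H{o}s, Knowles and Yau (2013).

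\begin{lemma}[Averaging]\label{l:avg}
Let $X_I$ be indexed by the $d$-tuples of distinct subjects from a given set. Suppose that $E_iX_I^{(K')}=0$ for $i\in I$, and that $\Delta_KX_I^{(K')}\lesssim\rho\eta^{|K|}$, whenever $I,K,K'$ are disjoint subsets of that set. Then $\sum_IX_I\lesssim N^{d/2}\rho$.
\end{lemma}

\begin{proof}
Let $p$ be even and consider $E(X_{I_1}\cdots X_{I_p})$. Let $L$ be the set of subjects that occur in exactly one tuple. Expand each factor as
\begin{equation}\label{expand}
X_I=\sum_{K\subset L\setminus I}\Delta_KX_I^{(L\setminus(I\cup K))}.
\end{equation}
Suppose that $k\in L$ lies in none of the chosen sets $K$. Then only one factor depends on subject $k$, and $E_k$ annihilates it. Hence the expectation is $O(\rho^p\eta^{|L|})$. There are $O(N^{l+(pd-l)/2})$ choices of tuples with $|L|=l$. Since $\eta\le N^{-1/2}$, the total is $O(N^{pd/2}\rho^p)$.
\end{proof}

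When $r$ is proportional to $N$, every value of $l$ in this proof is bounded at the same order. A limit law therefore requires a finer analysis.

Take any sequence of points $\beta$ and of nonrandom vectors $v$ with $|v|\le C$, such that $m(\beta)=0$ or $v=0$. Put
\[
a_i=(N-1)v^TR^{(i)}g_i .
\]
Let $\zeta_{ij}$ be either $\gc_i^TR^{(ij)}\gc_j$ or its derivative in a given unit direction, and set $\zeta_{ii}=\xi_{ii}=0$. Note that $E_ia_i=E_i\zeta_{ij}=E_j\zeta_{ij}=0$, also after the removal of other subjects. We call $a_i,\zeta_{ij},\xi_{ij},b_i$ \emph{factors}, of sizes $|v|,\eta,\eta,1$.

A \emph{pattern} is a product of a fixed number of factors whose subscripts are symbols, each declared light or heavy. A light symbol occurs only once, in a factor $a$ or $\zeta$. A heavy symbol occurs in at most three factors other than $b$. Let $\Pi$ be the sum of the pattern over all values of its symbols in $\{1,\dots,N\}$. Its \emph{scale} $\mN$ is the product of the sizes, multiplied by $N$ for each heavy symbol and by $N^{1/2}$ for each light one.

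A \emph{diagram} is formed from a pattern in two steps.
\begin{enumerate}
\item Some light symbols are identified in pairs, the two members of a pair coming from different factors. The remaining light symbols are called \emph{lone}.
\item Each lone symbol is inserted into one factor $a$, $\zeta$ or $\xi$ other than its own. The symbols inserted into the same factor are ordered.
\end{enumerate}
A factor with insertions stands for the corresponding signed path in (\ref{path}), multiplied by $N-1$ or differentiated if the factor is. The factor $b_i$ stands for $w_i$. A diagram is thus a linear combination of monomials with a common graph. For a connected component $G$, let $\mathrm{val}(G)$ be $N^{|G|}$ times the expectation of the product of its factors. Here distinct subjects are placed at the vertices, and brackets are computed from $R^{(G)}$.

\begin{lemma}[Surviving diagrams]\label{l:diag}
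We have
\[
E\,\Pi=\sum\prod_G\mathrm{val}(G)+o(\mN),
\]
where the sum is over the diagrams with no simple edge. Every component of such a diagram has at most two vertices.
\end{lemma}

\begin{proof}
Fix the values of the symbols. Let $L$ be the set of values that are taken by one light symbol and by no other symbol. Expand every factor by (\ref{expand}). As before, a term has mean zero unless each element of $L$ belongs to some $K$. By Lemma~\ref{l:path}, each such membership contributes a factor $\eta$, and a nonempty $K$ in a factor $b$ contributes one more.

In the sum over values, each distinct value contributes a factor $N$. Each element of $L$ thus contributes at most $N\eta\le N^{1/2}$ in all. Comparing with the definition of $\mN$, we see that terms contribute $O(\mN N^{-1/2})$ unless both of the following hold:
\begin{itemize}
\item each value is taken by one heavy symbol, by two light symbols, or by one light symbol;
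\item each element of $L$ belongs to exactly one $K$, which is not that of a factor $b$.
\end{itemize}

In the remaining terms, replace the differences by the paths in (\ref{path}). Then compute all brackets from $R^{(U)}$, where $U$ is the set of all values. By Lemma~\ref{l:path}, both steps cost $O(\mN\eta)$. What is left is the sum over all diagrams. By Lemma~\ref{l:mon}(a), those with a simple edge contribute $O(\mN r^{-2/5})$.

Given the subjects outside $U$, the components of a diagram are independent. Lemma~\ref{l:mon}(b) replaces the conditional mean of each component by its mean, at a cost $O(\mN\theta N^{-1/2})$. Changing $R^{(U)}$ to $R^{(G)}$ costs $O(\mN\eta)$. There are $N^{|U|}\{1+O(1/N)\}$ choices of distinct values, and the formula follows.

Finally, a heavy vertex has degree at most three, a paired vertex at most two, and a lone vertex at most three. If no edge is simple, each vertex therefore has at most one neighbor.
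\end{proof}

Put $n_i=\sum_k\zeta_{ik}$ and $\varsigma^2=N|v|^2+r$, and define
\begin{align}
F&=\sum_ia_i+\frac12\sum_{i\ne j}\zeta_{ij},\nonumber\\
\mV&=NEa_1^2+N^2E(\Delta_2a_1\,\Delta_1a_2)+2N^2E(\zeta_{12}\,\Delta_2a_1)+\tfrac12N^2E\zeta_{12}^2,\label{var}\\
\widetilde\mV&=\sum_i(a_i+n_i)^2-\frac12\sum_{i\ne j}\zeta_{ij}^2+\sum_{i\ne j}b_ib_j\xi_{ij}^2(a_i+n_i)(a_j+n_j).\nonumber
\end{align}
The four terms of $\mV$ are $O(N|v|^2)$, $O(r|v|^2)$, $O(r|v|)$ and $O(r)$, respectively.

\begin{theorem}[Asymptotic normality of leave-out sums]\label{t:clt}
Under Assumptions~\ref{a1} and~\ref{a2},
\[
EF^2=\mV+o(\varsigma^2),\qquad \widetilde\mV=\mV+o_p(\varsigma^2),\qquad \sum_{i\ne j}\zeta_{ij}^2=N^2E\zeta_{12}^2+o_p(r).
\]
If $\mV\ge c\varsigma^2$, then $F/\sqrt\mV\overset d\to N(0,1)$.
\end{theorem}

\begin{proof}
The power $F^p$ is a linear combination of pattern sums with $p$ factors, only light symbols, and scale at most $\varsigma^p$. We list the components allowed by Lemma~\ref{l:diag}. A component with one vertex must be $a_ia_i$. A component with two vertices $i,j$ needs at least two edges, and there are three cases.
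\begin{itemize}
\item Both vertices are lone. Each must be inserted into a factor that does not contain it, so the component is $\Delta_ja_i\,\Delta_ia_j$.
\item The vertex $i$ is paired and $j$ is lone. Then $j$ is inserted into a factor $a_i$. The second edge must be a factor $\zeta_{ij}$, so the component is $\zeta_{ij}\,\Delta_ja_i$.
\item Both vertices are paired. There are no insertions, and the component is $\zeta_{ij}\zeta_{ij}$.
\end{itemize}
Every component thus uses exactly two of the $p$ copies of $F$. For two given copies, the mixed component arises in four ways, each with coefficient $1/2$. The last component arises in two ways, each with coefficient $1/4$. The values therefore add up to $\mV$. Summing over the pairings of the copies gives $EF^p=(p-1)!!\,\mV^{p/2}+o(\varsigma^p)$ for even $p$, and $EF^p=o(\varsigma^p)$ for odd $p$. The first and last assertions follow.

In $\widetilde\mV$, declare $i$ and $j$ heavy, and declare the summation symbols inside $n_i$ and $n_j$ light. All scales are $O(\varsigma^2)$. Each pattern is connected, so a surviving diagram has at most two vertices. From the first sum there survive $a_i^2$, the two products $a_i\zeta_{ik}$ with $k$ inserted into $a_i$, and $\zeta_{ik}\zeta_{il}$ with $k=l$. They give
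\[
NEa_1^2+2N^2E(\zeta_{12}\Delta_2a_1)+N^2E\zeta_{12}^2 .
\]
The second sum gives $-\frac12N^2E\zeta_{12}^2$. The third already has two heavy vertices, so only $b_ib_j\xi_{ij}^2a_ia_j$ survives. Its value is $N^2E(\Delta_2a_1\Delta_1a_2)$, because $\Delta_2a_1=-w_2\,a_2^{(1)}\xi_{12}$. Hence $E\widetilde\mV=\mV+o(\varsigma^2)$.

Now consider a product of two of these patterns. A component linking them would contain a heavy vertex from each and at least one light vertex. No such diagram survives. Thus each pattern sum has variance $o(\mN^2)$, which proves the remaining assertions.
\end{proof}

\section{Estimation and Testing within the Leave-Two-Out Framework}

Put $W(\beta)=(N-1)ER^{(12)}$. Lemma~\ref{l:min} and Jensen's inequality for the matrix inverse give $cI\le W\le CI$, and likewise for $(N-1)ER^{(1)}$. The mean of $\Qo$ is $\overline Q=Nm^TWm$, and
\begin{equation}\label{dec}
\Qo-\overline Q=\sum_{i\ne j}\gc_i^TR^{(ij)}\gc_j+2\sum_{i\ne j}m^TR^{(ij)}\gc_i+\sum_{i\ne j}m^T\{R^{(ij)}-ER^{(ij)}\}m .
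\end{equation}
By Lemmas~\ref{l:path} and~\ref{l:avg}, the first sum is $\lesssim\sqrt r$. The same lemmas, applied for each fixed $j$, show that the second is $\lesssim\sqrt N|m|$. Since $\Delta_k(m^TR^{(ij)}m)\lesssim|m|^2/N^2$, Burkholder's inequality shows that the third is $\lesssim\sqrt N|m|^2$.

\subsection{Testing without Identification}\label{sec:ar}

Define $G_N(\beta)=\Qo(\beta)/\{2\sum_{i\ne j}\xi_{ij}^2(\beta)\}^{1/2}$.

\begin{theorem}[Asymptotic distribution of $G_N$]\label{t:ar}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\beta\in\mB$ depend on $N$ in any way. The number $d_N=\overline Q(\beta)/(2N^2E\xi_{12}^2)^{1/2}$ is of exact order $N|m(\beta)|^2/\sqrt r$. If $d_N$ is bounded, then
\[
G_N(\beta)-d_N\overset d\to N(0,1).
\]
In particular $G_N(\beta)\overset d\to N(0,1)$ if $m(\beta)=0$. If $d_N\to\infty$, then $G_N(\beta)\to\infty$ in probability.
\end{theorem}

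\begin{proof}
We have $E\xi_{12}^2=E\tr(R^{(12)}\Sigma)^2$, which lies between $c\eta^2$ and $C\eta^2$. Take $v=0$ and $\zeta_{ij}=\gc_i^TR^{(ij)}\gc_j$. Since $|m|\le C$, we have $\xi_{ij}-\zeta_{ij}\lesssim1/N=o(\eta)$. Theorem~\ref{t:clt} shows that $\sum\xi_{ij}^2/(N^2E\xi_{12}^2)\to1$ in probability. It also shows that the first sum in (\ref{dec}) is asymptotically normal with variance $2N^2E\xi_{12}^2$. The other two sums are $O_p(\sqrt N|m|)$, and $\sqrt N|m|\le r^{-1/4}(\sqrt r+N|m|^2)$.
\end{proof}

\subsection{Asymptotic Distribution of the Estimator}\label{sec:est}

\begin{assumption}\label{a3}
We have $m(\beta_0)=0$, where $\beta_0$ stays in a fixed compact subset of the interior of $\mB$. There is $\tau=\tau_N\in(0,1]$ such that, on $\mB$,
\[
|m(\beta)|\ge c\tau|\beta-\beta_0|,\qquad|\partial^\alpha m(\beta)|\le C\tau\quad(|\alpha|\le3).
\]
The strength $\mu^2=N\tau^2$ satisfies $\mu^2/\sqrt r\to\infty$.
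\end{assumption}

For a unit vector $u\in\mathbb R^q$, let $e_i(u)$ be the residual from the population linear regression of the directional derivative $\partial_ug_i(\beta_0)$ on a constant and $g_i(\beta_0)$.

\begin{assumption}\label{a4}
Either $r=O(\mu^2)$, or $E|e_1(u)|^2\ge cr$ for all unit vectors $u$.
\end{assumption}

Strong identification is the case $\tau=1$. The rate condition and Assumption~\ref{a4} then hold automatically. Write
\[
D=\nabla m(\beta_0),\quad H_N=ND^TW(\beta_0)D,\quad Z_N=\tfrac12\nabla\Qo(\beta_0),\quad\sigma^2=\mu^2+r .
\]
The eigenvalues of $H_N$ are of exact order $\mu^2$. Assumption~\ref{a3} gives $\sigma/\mu^2\to0$ and $\theta^2/\mu\to0$.

\begin{lemma}\label{l:W}
For $|\alpha|\le2$, $\|\partial^\alpha W(\beta)\|\le C$ on $\mB$.
\end{lemma}

\begin{proof}
Write $R=R^{(12)}$ and let $|v|=1$. For $1\le|\alpha|\le2$, the vector $\{\partial^\alpha S^{(12)}\}Rv$ is a sum of terms $\sum_{k\ge3}f_kx_k$, where $f_k=y_k^TRv$. With brackets computed from $R^{(12k)}$,
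\[
f_k=\ip{y_k}v-\ip{y_k}{g_k}w_k\ip{g_k}v .
\]
No derivative of $R$ occurs here, so $f_k\lesssim1/N$ and $\Delta_lf_k\lesssim\eta/N$. For $k\ne l$ we have $x_k^Tx_l\lesssim\sqrt r$, and hence, by (\ref{proj}),
\[
E(f_kf_l\,x_k^Tx_l)=E\big\{E_k(f_k^{(l)}x_k)^TE_l(f_l^{(k)}x_l)\big\}+O(\eta\sqrt r/N^2)=O(N^{-2}).
\]
The terms with $k=l$ add up to $O(r/N)$. Thus $Y=\max_{1\le|\alpha|\le2}|\{\partial^\alpha S^{(12)}\}Rv|$ satisfies $EY^2\le C$. Differentiating the inverse gives $|v^T(\partial^\alpha R)v|\le C\|R\|(1+Y^2)$ for $|\alpha|\le2$. Now take expectations. We have $\|R\|\le1/(\kappa N)$ outside an event of exponentially small probability, whose contribution is negligible.
\end{proof}

\begin{theorem}[Quadratic approximation of $\Qo$]\label{t:quad}
Under Assumptions~\ref{a1}--\ref{a3}, $\sup_{\mB}|\Qo-\overline Q|=o_p(\mu^2)$. For any $\epsilon_N\to0$, uniformly in $|h|\le\epsilon_N$, we have $\frac12\nabla^2\Qo(\beta_0+h)=H_N+o_p(\mu^2)$ and
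\[
\Qo(\beta_0+h)=\Qo(\beta_0)+2h^TZ_N+h^TH_Nh+o_p(\mu^2|h|^2).
\]
\end{theorem}

\begin{proof}
The arguments following (\ref{dec}) apply to derivatives of order at most three. They bound the three sums by $\sqrt r$, $\theta\mu$ and $\theta^2\tau\mu$. By (\ref{sob}),
\[
\sup_{\mB}|\partial^\alpha(\Qo-\overline Q)|=O_p(\sqrt r+\theta^2\mu)=o_p(\mu^2)\qquad(|\alpha|\le2).
\]
Next, $\frac12\nabla^2\overline Q$ is $N\nabla m^TW\nabla m$ plus terms that contain an undifferentiated $m$. By Lemma~\ref{l:W} and the bound $|m(\beta_0+h)|\le C\tau|h|$, it equals $H_N+O(\mu^2|h|)$ at $\beta_0+h$. Taylor's theorem completes the proof.
\end{proof}

Let $V_N$ be the symmetric matrix for which $u^TV_Nu$ is the quantity (\ref{var}) at $\beta_0$, with $v=Du$ and $\zeta_{ij}=\partial_u(\gc_i^TR^{(ij)}\gc_j)$. Put $\Gamma_N=H_N^{-1}V_NH_N^{-1}$.

\begin{theorem}[Asymptotic normality of $\hb$]\label{t:main}
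Let $r\to\infty$ with $r\le\gamma N$, and let Assumptions~\ref{a1}--\ref{a4} hold. Then $\hb$ is consistent, the eigenvalues of $\Gamma_N$ are of exact order $(\mu^2+r)/\mu^4$, and
\[
\Gamma_N^{-1/2}(\hb-\beta_0)\overset d\to N_q(0,I),\qquad\Gamma_N^{-1}\widehat\Gamma\overset p\to I .
\]
The goodness-of-fit statistic satisfies $G_N(\hb)\overset d\to N(0,1)$.
\end{theorem}

\begin{proof}
Fix a unit vector $u$ and take $v$ and $\zeta_{ij}$ as above. Then $|v|$ is of exact order $\tau$, and $\varsigma$ is of exact order $\sigma$.

\emph{Step 1: the gradient.} Differentiating at $\beta_0$, where $m=0$, gives
\begin{equation}\label{dxi}
\partial_u\xi_{ij}=\zeta_{ij}+v^TR^{(ij)}(g_i+g_j).
\end{equation}
Hence $u^TZ_N=F-\sum_j\sum_{i\ne j}\Delta_j(v^TR^{(i)}g_i)$. For each $j$, Lemma~\ref{l:avg} applies to the inner sum with $\rho=\tau\eta/N$. Thus $u^TZ_N=F+O_*(\mu\eta)$.

\emph{Step 2: the variance is nondegenerate.} Let $Y=\sum_kv^T\Sigma^{-1}g_k$. Since $E_ia_i=E_i\zeta_{ij}=E_j\zeta_{ij}=0$, we have $E(FY)=N(N-1)v^TE(R^{(1)})v\ge c\mu^2$. Also $EY^2\le C\mu^2$. Therefore $EF^2\ge c\mu^2$, and Theorem~\ref{t:clt} gives $\mV\ge c\sigma^2$ for large $N$ when $r=O(\mu^2)$.

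Under the second alternative of Assumption~\ref{a4}, write
\[
\zeta_{12}=e_1^TR^{(12)}g_2+g_1^TR^{(12)}e_2+g_1^TBg_2,
\]
where $B$ does not depend on subjects 1 and 2. The three terms are orthogonal, because $Ee_1g_1^T=0$. By Jensen's inequality,
\[
N^2E\zeta_{12}^2\ge E(e_1^TWg_2)^2\ge cE|e_1|^2\ge cr,\qquad NEa_1^2\ge c\mu^2 .
\]
Hence $\mV\ge c\sigma^2-C\tau r$. This suffices when $\tau$ is below a small constant. Otherwise $r\le N=O(\mu^2)$, and the first case applies.

Theorem~\ref{t:clt} and the Cram\'er--Wold device, along subsequences on which $V_N/\sigma^2$ converges, now give $V_N^{-1/2}Z_N\overset d\to N_q(0,I)$.

\emph{Step 3: the estimator.} We have $\overline Q(\beta)\ge c\mu^2|\beta-\beta_0|^2$ and $\overline Q(\beta_0)=0$. Theorem~\ref{t:quad} therefore gives consistency. The first-order condition then yields
\[
\hb-\beta_0=-H_N^{-1}Z_N+o_p(\sigma/\mu^2),
\]
and also $\widehat H=H_N+o_p(\mu^2)$. This proves the normal limit.

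\emph{Step 4: the covariance estimator.} At $\beta_0$, (\ref{dxi}) gives $\partial_u\xi_{ij}=\zeta_{ij}+O_*(\tau/N)$. Lemma~\ref{l:path} gives $\sum_{j\ne i}v^TR^{(ij)}g_i=a_i+O_*(\tau\eta)$. Lemma~\ref{l:avg} gives $\sum_{j\ne i}v^TR^{(ij)}g_j\lesssim\tau/\sqrt N$ and $n_i\lesssim\sqrt N\eta$. Thus
\[
\partial_u\xi_{i\cdot}=a_i+n_i+O_*(\sigma/N),\qquad a_i+n_i\lesssim\sigma/\sqrt N .
\]
It follows that $u^T\widehat V(\beta_0)u=\widetilde\mV+o_p(\sigma^2)$. By Theorem~\ref{t:clt} and polarization, $\widehat V(\beta_0)=V_N+o_p(\sigma^2)$.

For general $\beta$, write $g_j=\gc_j+m$ in $\xi_{i\cdot}$. Lemmas~\ref{l:bil} and~\ref{l:avg} give $\partial^\alpha\xi_{i\cdot}\lesssim\sqrt N\eta+\theta\tau$ for $|\alpha|\le3$. The first two derivatives of $\widehat V$ are therefore $\lesssim r+\theta^2\mu^2$. By (\ref{sob}),
\[
\widehat V(\hb)-\widehat V(\beta_0)=O_p\{(r+\theta^2\mu^2)\sigma/\mu^2\}=o_p(\sigma^2).
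\]
This proves $\Gamma_N^{-1}\widehat\Gamma\overset p\to I$.

\emph{Step 5: goodness of fit.} By Theorem~\ref{t:quad}, $\Qo(\hb)-\Qo(\beta_0)=O_p(\sigma^2/\mu^2)=o_p(\sqrt r)$. By (\ref{sob}), the gradient of $\sum\xi_{ij}^2$ is $O_p(r)$ uniformly on $\mB$. Hence $G_N(\hb)=G_N(\beta_0)+o_p(1)$, and Theorem~\ref{t:ar} applies.
\end{proof}

\subsection{General Linear Hypotheses and Local Alternatives}\label{sec:test}

Consider $H_0:\Lambda^T\beta=\lambda_0$, where $\Lambda$ is a fixed $q\times q_0$ matrix of rank $q_0$. Let $\widetilde\beta$ minimize $\Qo$ under $H_0$, and define
\[
T_N=\Qo(\widetilde\beta)-\Qo(\hb),\qquad T_N^*=(\Lambda^T\hb-\lambda_0)^T(\Lambda^T\widehat\Gamma\Lambda)^{-1}(\Lambda^T\hb-\lambda_0).
\]

\begin{theorem}[Tests and efficiency]\label{t:test}
Let Assumptions~\ref{a1}--\ref{a4} hold. Put $\vartheta_N=\Lambda^T\beta_0-\lambda_0$, and suppose that $\vartheta_N^T(\Lambda^T\Gamma_N\Lambda)^{-1}\vartheta_N\to\delta^2<\infty$.
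\begin{enumerate}
\item[(a)] $T_N^*$ converges in distribution to $\chi^2_{q_0}(\delta^2)$, which is central under $H_0$.
\item[(b)] Suppose also that $r=o(\mu^2)$, and let $J=D^T\Sigma^{-1}(\beta_0)D$. Then $NJ\,\Gamma_N\to I$,
\[
(NJ)^{1/2}(\hb-\beta_0)\overset d\to N_q(0,I),\qquad T_N\overset d\to\chi^2_{q_0}(\delta^2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{t:main}. For (b), let $I=\{1\}$ or $\{1,2\}$ and put $x=\Sigma^{-1}v$. Then
\[
(N-1)R^{(I)}v-x=R^{(I)}\{(N-1)\Sigma-S^{(I)}-N^{-100}I\}x .
\]
By independence, $E|(S^{(I)}-ES^{(I)})x|^2\le NE\{|g_1|^2(g_1^Tx)^2\}\le CNr|v|^2$. With Lemma~\ref{l:min}, this gives
\[
E|(N-1)R^{(I)}v-x|^2\le C|v|^2r/N=o(|v|^2).
\]
Hence $u^TH_Nu$ and $NEa_1^2$ both equal $Nu^TJu+o(\mu^2)$. The other terms of (\ref{var}) are $O(r)=o(\mu^2)$. So $H_N$ and $V_N$ are both $NJ+o(\mu^2)$, which proves the first two claims.

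The null set contains a point within $O(\sigma/\mu^2)$ of $\beta_0$. By Theorem~\ref{t:quad}, $\widetilde\beta$ is therefore consistent and lies within $O_p(\sigma/\mu^2)$ of $\beta_0$. Minimizing the quadratic approximation with and without the constraint gives
\[
T_N=(\Lambda^T\hb-\lambda_0)^T(\Lambda^TH_N^{-1}\Lambda)^{-1}(\Lambda^T\hb-\lambda_0)+o_p(\sigma^2/\mu^2).
\]
When $r=o(\mu^2)$, this is $T_N^*+o_p(1)$.
\end{proof}

The matrix $(NJ)^{-1}$ is the efficiency bound for the given scores (Chamberlain, 1987). Under strong identification, part (b) thus recovers for $\Qo$ the conclusions that Pilla and Loader (2005) drew for fixed $r$, over the whole range $r\to\infty$, $r=o(N)$.

\section{Assessing the Effect of Many Scores}\label{sec:ex}

We use two inequalities of Carbery and Wright (2001). If $f$ is a nonzero polynomial of degree at most two in a log-concave random vector, then $\|f\|_p\le C_p\|f\|_2$ and $\Pr(|f|\le t\|f\|_2)\le C\sqrt t$. The constants do not depend on the dimension.

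\medskip
\noindent{\em Arbitrary Basis Matrices:} Let $Y_i=X_i\beta_0+\varepsilon_i$, where $X_i$ and $\varepsilon_i$ are independent and log-concave and $E\varepsilon_i=0$. The errors may be skewed, and $n$ may grow. Suppose that the eigenvalues of $\mathrm{cov}(\varepsilon_i)$ and $EX_i^TX_i$ lie in $[c,C]$, so that each subject carries bounded information. Take $A_i=I$ and any basis with $M_1=I$. Discard linearly dependent scores and standardize so that $\Sigma(\beta_0)=I$.

For a unit vector $u$ we have $u^Tg_i=z^T\{\varepsilon_i-X_i(\beta-\beta_0)\}$, where $z$ is linear in $X_i$ and $E|z|^2\le C$. This is a polynomial of degree two, with $L^2$ norm between $1$ and $C$. Its derivatives also have bounded $L^2$ norm. So Assumptions~\ref{a1} and~\ref{a2} hold for every $\gamma<1$. Taking $z$ proportional to $X_i(\beta-\beta_0)$ verifies Assumption~\ref{a3} with $\tau=1$. All the theorems apply.

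\medskip
\noindent{\em Nonlinear Instrumental Variables:} Let $g_i=z_i\varrho_i(\beta)$, where $z_i$ is log-concave with $Ez_iz_i^T=I$. Suppose that the residual $\varrho_i$ and its first three derivatives are continuous and have bounded moments of all orders. Suppose also that $\Pr(|\varrho_i|\le t)\to0$ uniformly as $t\to0$. The logistic residual with bounded covariates is one example. H\"older's inequality gives Assumption~\ref{a1}. The bound
\[
\Pr(|u^Tg_i|\le t)\le\Pr(|u^Tz_i|\le\sqrt t)+\Pr(|\varrho_i|\le\sqrt t)
\]
gives Assumption~\ref{a2} for every $\gamma<1$. The residual may depend on $z_i$ in any way.

\medskip
\noindent{\em The Loss of Power:} Let $g_i(\beta)=g_i(\beta_0)+D(\beta-\beta_0)$, where $g_i(\beta_0)$ is standard normal and $D^TD=J$ is fixed and nonsingular. Let $r/N\to\gamma_0\in(0,1)$. Here $\partial_uS^{(12)}$ has Frobenius norm $\lesssim\sqrt{Nr}$, so $\zeta_{12}\lesssim\eta/\sqrt N$. The second term of (\ref{var}) vanishes by symmetry. The moments of the inverse Wishart law give
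\[
H_N\sim\frac{NJ}{1-\gamma_0},\qquad V_N\sim\frac{NJ}{(1-\gamma_0)^3},\qquad\Gamma_N\sim\{(1-\gamma_0)NJ\}^{-1}.
\]
The last expression is also the asymptotic covariance of the normal-theory maximum likelihood estimator with unknown covariance (Rao, 1967). Uninformative scores thus increase the curvature of the criterion while decreasing the true non-centrality. This has the same direction as the discrepancy in the simulations of Pilla and Loader (2005).

\medskip
Finally, we show that the ordinary QIF does need to be modified.

\begin{proposition}[Failure of $Q_N$ under skewness]
Let $g_i=\varepsilon_iz_i$, where $z_i$ consists of the constant $1$ followed by $r-1$ independent standard normal variables. Let $\varepsilon_i$ be independent of $z_i$, and equal to $2$ or $-1$ with probabilities $1/3$ and $2/3$. If $r/N\to\gamma_0\in(0,1)$, then $G_N\overset d\to N(0,1)$, whereas $\Pr(Q_N\ge r+cN)\to1$ for some $c>0$.
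\end{proposition}

\begin{proof}
We have $Eg_i=0$, and the assumptions hold as in the second example. So Theorem~\ref{t:ar} gives the first claim.

Compute brackets from $R=R^{(12)}$. The Woodbury identity gives
\[
P_{12}=\frac{\xi_{12}}{(w_1w_2)^{-1}-\xi_{12}^2}=w_1w_2\xi_{12}+O_*(\eta^3),
\]
since the denominator is at least one. With $x=E_1(w_1g_1)$, we get $EP_{12}=E(x^TRx)+O(\eta^3)$. The first coordinate of $x$ is
\[
x_1=\tfrac23E_1\{(1+4y)^{-1}-(1+y)^{-1}\},\qquad y=z_1^TRz_1 .
\]
Since $Ey\ge c$ and $y\lesssim1$, we have $Ex_1\le-c$. The Cauchy--Schwarz inequality gives
\[
(Ex_1)^2\le E(x^TRx)\,E(R^{-1})_{11}\le CN\,E(x^TRx).
\]
Therefore $EQ_N\ge r+cN$ for large $N$. Finally,
\[
\Delta_kQ_N=1-b_k\Big(1-g_k^TR^{(k)}\sum_{l\ne k}g_l\Big)^2\lesssim1,
\]
where subject $k$ is removed from the sum of scores as well as from $S$. The bound holds because $|R^{(k)}\sum_{l\ne k}g_l|^2\le N\|R^{(k)}\|$. Hence $Q_N-EQ_N\lesssim\sqrt N$.
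\end{proof}

In this model, any test that compares $Q_N$ with a critical value $r+O_p(\sqrt r)$ rejects the truth with probability tending to one. This includes the chi-squared test and the symmetry-based test of Boot and Ligtenberg (2023).

\section{Conclusions}

Quadratic inference does not require a consistent weight matrix. Once each pair of subjects is left out of its own weight, Assumptions~\ref{a1}--\ref{a4} give a normal estimator, consistent standard errors and valid tests. The number of scores may be a fixed fraction of the sample size, and the strength of identification need only be of larger order than $\sqrt r$.

The theory has limits. It concerns $\Qo$ and not the minimizer of $Q_N$. Assumption~\ref{a1} excludes sparse scores, such as indicators of small groups. Assumption~\ref{a3} gives all directions the same strength, whereas Newey and Windmeijer (2009) allow mixed rates for smaller $r$. Efficiency is proved only when $r=o(\mu^2)$.

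\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62, 657--681.

Boot, T. and Ligtenberg, J. W. (2023). Identification- and many moment-robust inference via invariant moment conditions. arXiv:2303.07822.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 233--248.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.

Chang, J., Chen, S. X. and Chen, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. \emph{J. Econometrics} 185, 283--304.

Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73, 1673--1692.

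Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

Cho, H. and Qu, A. (2015). Efficient estimation for longitudinal data by combining large-dimensional moment conditions. \emph{Electron. J. Statist.} 9, 1315--1334.

Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{J. Econometrics} 117, 55--93.

Erd\H{o}s, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14, 1837--1926.

Han, C. and Phillips, P. C. B. (2006). GMM with many moment conditions. \emph{Econometrica} 74, 147--192.

Hansen, L. P., Heaton, J. and Yaron, A. (1996). Finite-sample properties of some alternative GMM estimators. \emph{J. Bus. Econom. Statist.} 14, 262--280.

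Hausman, J. A., Newey, W. K., Woutersen, T., Chao, J. C. and Swanson, N. R. (2012). Instrumental variable estimation with heteroskedasticity and many instruments. \emph{Quant. Econ.} 3, 211--255.

Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 12991--13008.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Rev. Econ. Stud.} 89, 2663--2686.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.

Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. \emph{Econometrica} 77, 687--719.

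Park, J. and Ayyala, D. N. (2013). A test for the mean vector in large dimension and small samples. \emph{J. Statist. Plann. Inference} 143, 929--943.

Pilla, R. S. and Loader, C. (2005). On large-sample estimation and testing via quadratic inference functions for correlated data. arXiv:math/0505360.

Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. \emph{Biometrika} 87, 823--836.

Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. \emph{Proc. Fifth Berkeley Symp.} 1, 355--372.

Wang, R., Chan, K. C. G. and Ye, T. (2025). GMM with many weak moment conditions and nuisance parameters: general theory and applications to causal inference. arXiv:2505.07295.

Yaskov, P. (2016). Controlling the least eigenvalue of a random Gram matrix. \emph{Linear Algebra Appl.} 504, 108--123.

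\endgroup
\end{document}
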